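\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\mb}{\mathbf}
\newcommand{\defi}{\triangleq}
\newcommand{\bdiag}{\operatorname{block-diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short stability proof for the consensus finite-element Kalman filter
under a corrected boosting condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the stability theorem of Battistelli, Chisci, Forti, Selleri
and Pelosi for the consensus finite-element Kalman filter (arXiv:1604.02392). The
setting is theirs: a coercive operator, periodic linear measurements, local
observability and positive definite noise covariances. The theorem asserts that
the covariance converges, and that the estimation error is exponentially stable
when the covariance boosting dominates a weighted norm of the coupling between
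subdomains. With the weight as printed, namely the steady-state covariance, the
second assertion is false, as we show by a heat equation with four unknowns. The
original argument requires the inverse of that weight. With this correction, we
derive the whole theorem from a single contraction inequality, without appealing
to the theory of Riccati equations. The proof also allows equality in the boosting
condition.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{field} governed by a partial differential equation can be
monitored by a network of processing nodes, each in charge of one subdomain and of
the sensors in it. In the \textit{consensus finite-element Kalman filter} of
\cite{source}, neighboring nodes exchange interface estimates according to the
parallel Schwarz method. The local covariances ignore this coupling and are
inflated instead by a \textit{boosting factor} $\gamma$. The main result,
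\cite[Theorem~2]{source}, states that under local observability the covariance
tends to the unique positive definite solution $\mb P$ of an algebraic Riccati
equation, and that a norm condition on $\gamma$ makes the estimation error
exponentially stable.\footnote{All comments on this theorem refer to the arXiv
text \cite{source}. No claim is made about the wording of the journal version
\cite{journal}.}

The proof in \cite{source}, the only one known to us, delegates most of the work.
It quotes the existence, uniqueness and convergence theorem for the Riccati
recursion, and estimates the limiting closed-loop matrix through the Joseph form
of the covariance update. It then returns to the time-varying filter through the
stability criterion for asymptotically constant linear systems.

The Riccati theorem is the substantial ingredient. Its classical proof
\cite[Ch.~4]{AM} bounds the covariance by that of a suboptimal filter, obtains a
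fixed point by monotonicity, shows that the fixed point is stabilizing, and then
treats arbitrary initial conditions. In \cite{Bougerol,LevyZorzi}, convergence is
obtained from contraction in a Riemannian metric on positive definite matrices.
The decay estimates of \cite{Kozdoba,DelMoral} take the existence of the fixed
point as known. In \cite{Rawlings}, asymptotic stability of the Kalman filter is
characterized through an optimization problem. Most of these works allow singular
dynamics or degenerate process noise, neither of which occurs for the filter
considered here.

The present paper makes two contributions. First, it gives a self-contained proof
in which one inequality, valid at every time step, yields existence and uniqueness
of $\mb P$, convergence to $\mb P$, and stability of the error. No optimality
property, comparison filter, monotone sequence, matrix metric or spectral
criterion is needed. Secondly, it shows that the statement in \cite{source} needs
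one correction: the norm must be weighted by $\mb P^{-1}$ rather than by $\mb P$.
The printed statement is false, so it is the corrected one, which is also what the
original argument establishes, that we prove. No other hypothesis is added and no
conclusion is weakened.

The individual tools are known. The inverse covariance was used as a Lyapunov
weight in \cite{Deyst}, and the order of the argument (bounds, stability, loss of
the initial condition) is that of time-varying filtering theory
\cite[Ch.~7]{Jazwinski}. One-step contraction under positive definite process
noise appears in \cite{Reif}, with covariance inflation and assumed covariance
bounds, and at steady state in \cite{Kozdoba}. The way we bound the inverse
covariance from below comes from \cite{KL}, and the formula for the difference of
two Riccati solutions is classical, see \cite[eq.~(7)]{DelMoral}. What is offered
here is their reduction to one short proof, together with the correction and the
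counterexample.

Section~II recalls the filter, Section~III proves the corrected theorem,
Section~IV disproves the printed one, and Section~V concludes.

\section{Problem Formulation}

Consider the equation $\partial x/\partial t+\mathcal A(x)=f$ on a bounded domain
$\Omega$, with $\mathcal A$ linear and self-adjoint and with homogeneous boundary
conditions. The domain is covered by subdomains $\Omega_1,\dots,\Omega_N$, and
node $m$ estimates the finite-element coefficients at the internal vertices of
$\Omega_m$. Stacking these local vectors gives a state of dimension $n$. Its mass
and stiffness matrices split as $\mb M_D+\mb M_F$ and $\mb S_D+\mb S_F$, where
$\mb M_D$, $\mb S_D$ are block diagonal and $\mb M_F$, $\mb S_F$ couple different
nodes. We omit the tildes that mark stacked quantities in \cite{source}.

Measurements arrive every $L\delta$ time units. Between samples $q$ and $q+1$ the
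filter performs the $L$ consensus steps
\begin{equation}\label{consensus}
(\mb M_D+\delta\mb S_D)\,\hat{\mb x}_{q,\ell}
=(\mb M_D-\delta\mb S_F)\,\hat{\mb x}_{q,\ell-1}
-\mb M_F(\hat{\mb x}_{q,\ell-1}-\hat{\mb x}_{q,\ell-2})+\delta\,\mb u_{q,\ell},
\qquad \ell=1,\dots,L,
\end{equation}
where $\mb u_{q,\ell}$ is a known input and
$\hat{\mb x}_{q,0}=\hat{\mb x}_{q,-1}$ is the current estimate. With
$\mb A_D\defi(\mb M_D+\delta\mb S_D)^{-1}\mb M_D=\bdiag(\mb A^1,\dots,\mb A^N)$,
the linear part of the map $\hat{\mb x}_{q,0}\mapsto\hat{\mb x}_{q,L}$ is written
as $\mb A_D^L+\mb A_{F,L}$. The assumptions are those of \cite{source}.

\medskip
\noindent\textbf{A1.} The form $\int_\Omega\mathcal A(\psi)\,\psi$ is bounded and
coercive on functions satisfying the boundary conditions.

\smallskip
\noindent\textbf{A2.} Each node $m$ has linear measurements, with output matrix
$\mb C^m$, and $((\mb A^m)^L,\mb C^m)$ is observable.
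\medskip

Since $\mb M_D>0$ and, by A1, $\mb S_D>0$, the matrix $\mb A_D$ is well defined
and invertible. By A2, the pair $(\mb A_D^L,\mb C)$ is observable, where
$\mb C\defi\bdiag(\mb C^1,\dots,\mb C^N)$. Given block-diagonal noise covariances
$\mb Q>0$, $\mb R>0$ and a boosting factor $\gamma\ge1$, set
\[
\mb A\defi\gamma^L\mb A_D^L,\qquad
\mb G\defi\mb I+(\mb A_D^{L})^{-1}\mb A_{F,L},\qquad
\mb H\defi\mb C^T\mb R^{-1}\mb C,\qquad
\bm\Phi\defi\sum_{i=0}^{L-1}\gamma^{2i}\mb A_D^i\mb Q(\mb A_D^i)^T>0 .
\]

Let $\mb P_q$ be the covariance after sample $q$, starting from a block-diagonal
$\mb P_1>0$, and let $\bm\Pi_q$ be the covariance predicted for sample $q+1$. The
Kalman correction has gain
$\mb K_{q+1}=\bm\Pi_q\mb C^T(\mb R+\mb C\bm\Pi_q\mb C^T)^{-1}$ and sets
$\mb P_{q+1}=(\mb I-\mb K_{q+1}\mb C)\bm\Pi_q$.\footnote{In \cite{source} some
transposes of $\mb C$ are misplaced and its blocks are stacked in a column. We use
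the dimensionally consistent reading, which agrees with the Riccati equation
stated there.} In information form, the covariance recursion is
\begin{equation}\label{riccati}
\bm\Pi_q=\mb A\mb P_q\mb A^T+\bm\Phi,\qquad
\mb P_{q+1}^{-1}=\bm\Pi_q^{-1}+\mb H .
\end{equation}
The estimation error is propagated by
$(\mb I-\mb K_{q+1}\mb C)(\mb A_D^L+\mb A_{F,L})$, that is,
\begin{equation}\label{error}
\mb e_{q+1}=\gamma^{-L}\,\mb F_q\mb G\,\mb e_q+\bm\nu_q,\qquad
\mb F_q\defi\mb P_{q+1}\bm\Pi_q^{-1}\mb A ,
\end{equation}
where $\bm\nu_q$ collects noises and discretization errors. We call (\ref{error})
\textit{exponentially stable} if there are $\kappa>0$ and $\mu\in(0,1)$ such that,
for $\bm\nu\equiv\mb 0$, every solution started at any time $r\ge1$ satisfies
$\|\mb e_q\|\le\kappa\mu^{q-r}\|\mb e_r\|$ for all $q\ge r$.

Here $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. As in
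\cite{source}, for $\mb W>0$ we write $\|\mb x\|_{\mb W}\defi\sqrt{\mb x^T\mb W\mb x}$,
with induced matrix norm $\|\mb X\|_{\mb W}=\|\mb W^{1/2}\mb X\mb W^{-1/2}\|$.

\section{Stability Analysis}

The corrected form of \cite[Theorem~2]{source} reads as follows.

\medskip
\begin{theorem}\label{main}
Suppose that A1 and A2 hold and that $\mb Q,\mb R>0$. Then the equation
\begin{equation}\label{are}
\mb P^{-1}=(\mb A\mb P\mb A^T+\bm\Phi)^{-1}+\mb H
\end{equation}
has exactly one positive definite solution $\mb P$, and $\mb P_q\to\mb P$
geometrically from every $\mb P_1>0$. If moreover
\begin{equation}\label{cond}
\gamma^L\ge\|\mb G\|_{\mb P^{-1}},
\end{equation}
then (\ref{error}) is exponentially stable.
\end{theorem}
\medskip

\begin{IEEEproof}
Put $\bm\Psi\defi\mb A^{-1}\bm\Phi\mb A^{-T}>0$, so that
$\mb A^T\bm\Pi_q^{-1}\mb A=(\mb P_q+\bm\Psi)^{-1}$. We repeatedly use the fact
that inversion reverses the order of positive definite matrices.

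\smallskip
\textit{Bounds.} Since $\mb P_{q+1}^{-1}\le\bm\Phi^{-1}+\mb H$, there is $a>0$ with
$\mb P_q\ge a\mb I$ for all $q$. Hence
$(\mb P_q+\bm\Psi)^{-1}\ge\beta\mb P_q^{-1}$ with $\beta\defi a/(a+\|\bm\Psi\|)$,
and (\ref{riccati}) gives
$\mb P_{q+1}^{-1}\ge\mb H+\beta\mb A^{-T}\mb P_q^{-1}\mb A^{-1}$. Iterating $n$
times,
\[
\mb P_{q+n}^{-1}\ \ge\ \sum_{k=0}^{n-1}\beta^k\,
(\mb C\mb A^{-k})^T\mb R^{-1}(\mb C\mb A^{-k}).
\]
The sum is positive definite: if $\mb C\mb A^{-k}\mb x=\mb 0$ for $0\le k<n$, then
$\mb A^{1-n}\mb x$ is an unobservable state, so $\mb x=\mb 0$. As the sum does not
depend on $q$, there is $b$ with $a\mb I\le\mb P_q\le b\mb I$ for all $q$.

\smallskip
\textit{Contraction.} Let $\theta\defi\sqrt{b/(b+\lambda_{\min}(\bm\Psi))}<1$. From
$\mb P_{q+1}\le\bm\Pi_q$ and $\mb P_q\le b\mb I$,
\begin{equation}\label{key}
\mb F_q^T\mb P_{q+1}^{-1}\mb F_q
=\mb A^T\bm\Pi_q^{-1}\mb P_{q+1}\bm\Pi_q^{-1}\mb A
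\ \le\ \mb A^T\bm\Pi_q^{-1}\mb A
=(\mb P_q+\bm\Psi)^{-1}
\ \le\ \theta^2\,\mb P_q^{-1}.
\end{equation}
In particular, $\|\mb F_q\cdots\mb F_1\|\le\sqrt{b/a}\;\theta^{q}$.

\smallskip
\textit{Covariance.} Let primes refer to a second positive definite solution of
(\ref{riccati}), which obeys the same estimates with its own constants. Using the
identity $\mb X-\mb Y=\mb X(\mb Y^{-1}-\mb X^{-1})\mb Y$ twice,
\[
\mb P_{q+1}-\mb P'_{q+1}
=\mb P_{q+1}\bm\Pi_q^{-1}(\bm\Pi_q-\bm\Pi'_q)(\bm\Pi'_q)^{-1}\mb P'_{q+1}
=\mb F_q(\mb P_q-\mb P'_q)(\mb F'_q)^T ,
\]
so $\mb P_q-\mb P'_q\to\mb 0$ geometrically. The choice $\mb P'_q=\mb P_{q+1}$
shows that the increments of $\mb P_q$ decay geometrically. Thus $\mb P_q$
converges geometrically to some $\mb P\ge a\mb I$, which solves (\ref{are}) by
continuity. Any positive definite solution of (\ref{are}) can serve as a constant
sequence $\mb P'_q$, and therefore equals $\mb P$.

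\smallskip
\textit{Error.} For $\bm\nu\equiv\mb 0$, (\ref{error}) and (\ref{key}) give
\[
\|\mb e_{q+1}\|_{\mb P_{q+1}^{-1}}
\ \le\ \Big(\theta\,\gamma^{-L}\|\mb G\|_{\mb P_q^{-1}}\Big)\,
\|\mb e_q\|_{\mb P_q^{-1}} .
\]
The factor in parentheses tends to $\theta\gamma^{-L}\|\mb G\|_{\mb P^{-1}}$, which
is at most $\theta$ by (\ref{cond}). It therefore exceeds a fixed
$\mu\in(\theta,1)$ only finitely many times. Since $a\mb I\le\mb P_q\le b\mb I$,
exponential stability follows.
\end{IEEEproof}
\medskip

\begin{remark}
The condition printed in \cite{source} is
\begin{equation}\label{printed}
\gamma^L>\|\mb G\|_{\mb P}.
\end{equation}
It is obtained there by passing from an inequality of the form
$\mb X\mb P\mb X^T\le\mb P$ to $\|\mb X\|_{\mb P}\le1$. That inequality, however,
says that $\|\mb P^{-1/2}\mb X\mb P^{1/2}\|\le1$, which is
$\|\mb X\|_{\mb P^{-1}}\le1$. Once this step is repaired, the original argument
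gives (\ref{cond}) with strict inequality. Since
$\|\mb X\|_{\mb P^{-1}}=\|\mb X^T\|_{\mb P}$, the correction amounts to a
transposition.
\end{remark}

\section{A Counterexample to the Printed Condition}

This section, which is not needed for Theorem~\ref{main}, shows that the
correction cannot be avoided, even for a standard finite-element model.

Take $\partial x/\partial t=\partial^2x/\partial p^2$ on $\Omega=(0,5)$ with zero
Dirichlet conditions, so that A1 holds. Use piecewise linear basis functions on
the unit mesh, with unknowns at the vertices $1,2,3,4$. The mass and stiffness
matrices are $\frac16\operatorname{tridiag}(1,4,1)$ and
$\operatorname{tridiag}(-1,2,-1)$. Let $\Omega_1=(0,3)$ and $\Omega_2=(2,5)$, with
internal vertices ordered as $(1,2)$ and $(4,3)$. Place point sensors at $p=1$ and
$p=3.49$, so that $\mb C^m=\mb c_m^T$ with
\[
\mb c_1=[1,\ 0]^T,\qquad \mb c_2=[0.49,\ 0.51]^T .
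\]
Finally, let $L=1$, $\delta=1/6$, $\mb Q=\mb I$ and $\mb R=\mb I$.

With these choices $\mb M_D+\delta\mb S_D=\mb I$, and (\ref{consensus}) gives
$\mb A_D=\mb M_D=\bdiag(\mb D,\mb D)$ and $\mb A_{F,1}=-\mb S_F/6$. Explicitly,
\[
\mb D=\frac16\begin{bmatrix}4&1\\1&4\end{bmatrix},\qquad
\mb G=\begin{bmatrix}\mb I&\mb v\mb z^T\\ \mb v\mb z^T&\mb I\end{bmatrix},\qquad
\mb z\defi\begin{bmatrix}0\\1\end{bmatrix},\qquad
\mb v\defi\frac16\mb D^{-1}\mb z=\frac1{15}\begin{bmatrix}-1\\4\end{bmatrix}.
\]
Assumption A2 holds because neither $\mb c_m$ is an eigenvector of $\mb D$.

\medskip
\begin{theorem}\label{counter}
In this example, for all sufficiently large $\gamma$, condition (\ref{printed})
holds but (\ref{error}) is not exponentially stable, whatever the initial
covariance $\mb P_1>0$.
\end{theorem}
\medskip

\begin{IEEEproof}
The recursion (\ref{riccati}) preserves block-diagonal form, so
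$\mb P=\bdiag(\mb P^1,\mb P^2)$ with
\[
(\mb P^m)^{-1}=(\bm\Pi^m)^{-1}+\mb c_m\mb c_m^T,\qquad
\bm\Pi^m=\gamma^2\mb D\mb P^m\mb D+\mb I .
\]
The vectors $\mb w_1\defi[0,\ -5/2]^T$ and $\mb w_2\defi[-255/4,\ 245/4]^T$
satisfy $\mb c_m^T\mb w_m=0$ and $\mb c_m^T\mb D^{-1}\mb w_m=1$. We first show
that, as $\gamma\to\infty$,
\begin{equation}\label{limits}
(\mb P^m)^{-1}\to\mb c_m\mb c_m^T,\qquad
\gamma^{-2}\mb P^m\to\mb w_m\mb w_m^T,\qquad
\mb P^m(\bm\Pi^m)^{-1}\mb D\to\mb w_m\mb c_m^T .
\end{equation}
Since $(\mb P^m)^{-1}\le2\mb I$, we have $\bm\Pi^m\ge\gamma^2\mb D^2/2$, which
gives the first limit. Consequently,
\begin{equation}\label{aux}
\gamma^2(\bm\Pi^m)^{-1}
=\mb D^{-1}\big[\mb I+\gamma^{-2}(\mb P^m)^{-1}\mb D^{-2}\big]^{-1}
(\mb P^m)^{-1}\mb D^{-1}
\ \to\ \mb D^{-1}\mb c_m\mb c_m^T\mb D^{-1}.
\end{equation}
Let $\mb T$ be the invertible matrix with columns $[1,\ 1]^T$ and $\gamma\mb w_m$.
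Then $\mb c_m^T\mb T=[1,\ 0]$ and $\mb T/\gamma\to[\mb 0,\ \mb w_m]$, so by
(\ref{aux})
\[
\mb T^T(\mb P^m)^{-1}\mb T
=\operatorname{diag}(1,0)
+(\mb T/\gamma)^T\,\gamma^2(\bm\Pi^m)^{-1}\,(\mb T/\gamma)\ \to\ \mb I .
\]
Hence $\gamma^{-2}\mb P^m=(\mb T/\gamma)[\mb T^T(\mb P^m)^{-1}\mb T]^{-1}
(\mb T/\gamma)^T\to\mb w_m\mb w_m^T$, which is the second limit. Multiplying it by
(\ref{aux}) and by $\mb D$ gives the third.

To verify (\ref{printed}), apply the Cauchy--Schwarz inequality to the
off-diagonal blocks of $\mb G$:
\[
\|\mb G\|_{\mb P}\le1+\max\big\{\|\mb v\|_{\mb P^1}\|\mb z\|_{(\mb P^2)^{-1}},\
\|\mb v\|_{\mb P^2}\|\mb z\|_{(\mb P^1)^{-1}}\big\}.
\]
By (\ref{limits}),
\[
\limsup_{\gamma\to\infty}\frac{\|\mb G\|_{\mb P}}{\gamma}
\le\max\big\{|\mb w_1^T\mb v|\,|\mb c_2^T\mb z|,\
|\mb w_2^T\mb v|\,|\mb c_1^T\mb z|\big\}
=\max\big\{\tfrac23\cdot0.51,\ 0\big\}=0.34<1 .
\]

For fixed $\gamma$, Theorem~\ref{main} shows that the error matrix
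$\gamma^{-1}\mb F_q\mb G$ has a limit $\mb Z_\gamma$ as $q\to\infty$, independent
of $\mb P_1$. By (\ref{limits}),
$\mb Z_\gamma\to\mb Z\defi\bdiag(\mb w_1\mb c_1^T,\mb w_2\mb c_2^T)\,\mb G$ as
$\gamma\to\infty$. Since $\mb c_m^T\mb w_m=0$,
\begin{align*}
\mb Z\begin{bmatrix}\mb w_1\\ \mb 0\end{bmatrix}
&=(\mb c_2^T\mb v)(\mb z^T\mb w_1)\begin{bmatrix}\mb 0\\ \mb w_2\end{bmatrix}
=-\frac{31}{120}\begin{bmatrix}\mb 0\\ \mb w_2\end{bmatrix},\\
\mb Z\begin{bmatrix}\mb 0\\ \mb w_2\end{bmatrix}
&=(\mb c_1^T\mb v)(\mb z^T\mb w_2)\begin{bmatrix}\mb w_1\\ \mb 0\end{bmatrix}
=-\frac{49}{12}\begin{bmatrix}\mb w_1\\ \mb 0\end{bmatrix}.
\end{align*}
Thus $\mb Z^2$ has the eigenvalue $1519/1440>1$, and $\mb Z_\gamma$ has spectral
radius greater than one for all large $\gamma$. If (\ref{error}) were
exponentially stable, letting $r\to\infty$ with $q-r=k$ fixed would give
$\|\mb Z_\gamma^k\|\le\kappa\mu^k$ for every $k$, a contradiction.
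\end{IEEEproof}
\medskip

\begin{remark}
The instability does not come from the discretization. Up to the ordering of the
vertices, the prediction matrix $\mb A_D\mb G$ is the mass matrix, whose
eigenvalues lie in $(1/3,1)$. The zero-stability condition of
\cite[Theorem~1]{source} also holds, since $\mb M_D^{-1}\mb M_F$ has spectral
radius $4/15$.
\end{remark}

\section{Conclusions}

Under coercivity, periodic linear measurements, local observability and positive
definite noise covariances, inequality (\ref{key}) yields convergence of the
covariance of the consensus finite-element Kalman filter. Under the additional
condition (\ref{cond}), the same inequality yields exponential stability of the
error. The weight $\mb P^{-1}$ in (\ref{cond}) cannot be replaced by $\mb P$. The
example also has a practical consequence: since $\mb P$ depends on $\gamma$, taking
$\gamma$ very large need not enforce (\ref{cond}) and can make the filter unstable.

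\end{document}
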